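\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\Ac{\mathcal{A}}
\def\Cc{\mathcal{C}}
\def\Dc{\mathcal{D}}
\def\Hc{\mathcal{H}}
\def\Rc{\mathcal{R}}
\def\Vc{\mathcal{V}}
\def\eps{\varepsilon}
\def\Err{\mathrm{Err}}
\def\sE{\mathsf{E}}
\def\dd{\mathfrak{d}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Rates for the Discretization\\ of BSDEs with a Constraint on the Gains-Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

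\begin{document}
\maketitle

\begin{abstract}
A backward stochastic differential equation (BSDE) whose gains process is constrained by a compact convex set $\Cc\ni0$ can be approximated by applying the facelift operator on a time grid. Kharroubi, Lim and Warin proved that this approximation converges, without a rate. We find the rate in terms of the mesh $h$. If $0$ is an interior point of $\Cc$, the worst-case error under their assumptions has exact order $h+\rho_\Cc(\sqrt h)$, where $\rho_\Cc$ is the modulus of smoothness of the support function. This is order $1$ for balls and order $1/2$ for polytopes in dimension at least two, and every intermediate order occurs. If $0$ is a boundary point, the convergence can be arbitrarily slow. When the coefficients are also $\frac12$-H\"older in time, we prove the bound $\sqrt h\,|\log h|$ for every $\Cc$, which is optimal up to the logarithm in the boundary case. The driver is only Lipschitz and need not be convex.
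\end{abstract}

\section{Introduction}

In this paper, we measure the error made when the constraint in a BSDE is enforced at finitely many dates only. The object to be approximated is the minimal solution of
\[
Y_t=g(X_T)+\int_t^Tf(s,X_s,Y_s,Z_s)ds-\int_t^TZ_s\cdot dB_s+K_T-K_t,\qquad Z_t\in\sigma(t,X_t)^\top\Cc .
\]
The process $X$ is a diffusion with drift $b$ and volatility $\sigma$, the process $K$ is nondecreasing, and $\Cc$ is a compact convex set containing $0$. In finance, $Y$ is the price of super-replication with portfolios valued in $\Cc$.

Minimal solutions were constructed in \cite{CKS98} by duality and in \cite{Peng99} by penalization. In the one-dimensional Black--Scholes model, the only effect of the constraint is to replace $g$ by its facelift, the smallest majorant of $g$ with gradient in $\Cc$, see \cite{BCS98}. The local volatility models with this property are characterized in \cite{CEK15}. In general the constraint acts at all times, and \cite{BEM18} shows that the value function is Lipschitz in space, $\frac12$-H\"older in time and equal to its own facelift.

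On this basis, Kharroubi, Lim and Warin \cite{KLW} proposed to solve the unconstrained equation between the dates of a grid and to apply the facelift at those dates. They prove that this scheme converges locally uniformly along nested grids with vanishing mesh, and then implement it with neural networks. Their proof identifies a monotone limit by viscosity arguments and gives no rate. We know of no rate for this scheme in the later literature. (A work of Chassagneux, Elie and Kharroubi on the super-replication case is announced in \cite{KLW}; we have not been able to consult it.) The closest quantitative results concern the time discretization of control problems with a compact control set: the order $1/6$ of \cite{Kry99}, used for BSDEs with constrained jumps in \cite{KLP15} and raised to $1/4$ in \cite{JPR19}. They do not apply here, because the dual control problem is singular and the driver is not convex.

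We show that the rate is determined by the geometry of $\Cc$. Our upper bounds are uniform on $[0,T)\times\R^d$ and hold for every grid of mesh $h$.

We first suppose that $0$ is an interior point of $\Cc$. Under exactly the assumptions on the coefficients of the convergence theorem of \cite{KLW}, the error is at most a constant times $h+\rho_\Cc(\sqrt h)$, where $\rho_\Cc$ is the modulus of smoothness of the support function of $\Cc$ (Theorem \ref{thm-up}). For each set $\Cc$ there is a matching worst-case lower bound (Theorem \ref{thm-low}). In particular the scheme has order one when $\Cc$ is a ball, although the data are only Lipschitz. As in \cite{CEK15}, we follow the gradient along the flow of $X$. We estimate how far it leaves $\Cc$ during one step, and we remove the excess by a dilation.

We then turn to the case $0\in\partial\Cc$, which includes bans on short sales and non-tradable assets. Under the same assumptions no rate exists (Proposition \ref{prop-bd}). Under the H\"older condition in time that \cite{KLW} imposes for its algorithm, we prove the bound $\sqrt h\,|\log h|$ for every $\Cc$ (Theorem \ref{thm-gen}). The lower bound in the boundary case is $\sqrt h$; we do not know whether the logarithm is needed. Following Krylov \cite{Kry99}, we regularize the scheme into an approximate supersolution, with a Hopf--Cole transform to make up for the lack of convexity. The consistency error involves fourth derivatives, and bounding them uniformly would give only the order $1/4$. We integrate them instead against the dual measure of \cite{CKS98}, in the spirit of the adjoint method of Evans \cite{Evans10} (see \cite{CGT13} for schemes), and we control the integral by an interpolation argument across scales.

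The plan is the following. Section \ref{sec2} fixes the setting and recalls the scheme. Section \ref{sec3} treats the interior case and Section \ref{sec4} general constraint sets. Section \ref{sec5} deduces rates for the gains process and for inexact implementations; we do not analyze the training of neural networks. Two elementary inequalities are proved in the Appendix.

\section{The constrained BSDE and its discretization}\label{sec2}

\subsection{Assumptions and value function}

Let $T>0$ and let $B$ be a $d$-dimensional Brownian motion with its completed filtration. The following assumptions, which are those of \cite[Section 2]{KLW}, hold throughout for some constant $L$.

\medskip
\noindent\textbf{(H$b,\sigma$)} The maps $b,\sigma:[0,T]\times\R^d\to\R^d,\R^{d\times d}$ are measurable and $L$-Lipschitz in $x$. The matrix $\sigma$ is invertible, and $|b|+|\sigma|+|\sigma^{-1}|\le L$.

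\medskip
\noindent\textbf{(H$f,g$)} The map $g:\R^d\to\R$ is $L$-Lipschitz and $|g|\le L$. The map $f:[0,T]\times\R^d\times\R\times\R^d\to\R$ is continuous, $L$-Lipschitz in each of $x,y,z$, and $|f(t,x,y,z)|\le L(1+|y|+|z|)$.

\medskip
We fix a compact convex set $\Cc\subset\R^d$ with $0\in\Cc$ and put $M=\max_{p\in\Cc}|p|$. The letters $C$ and $c$, and the symbol $O(\cdot)$, refer to positive constants that depend only on $d$, $T$, $L$ and $\Cc$. The closed unit ball is denoted by $\bar B_1$. The support function and the facelift operator are
\[
\delta(y)=\max_{p\in\Cc}p\cdot y,\qquad F[\varphi](x)=\sup_{y\in\R^d}\{\varphi(x+y)-\delta(y)\}.
\]
Let $\Dc$ be the set of bounded functions with $\varphi(x+y)-\varphi(x)\le\delta(y)$ for all $x,y$. These are the bounded Lipschitz functions whose gradient is a.e.\ in $\Cc$. The operator $F$ maps bounded functions to $\Dc$ and is the identity on $\Dc$. It is monotone, nonexpansive for $\|\cdot\|_\infty$, and $F[\varphi]\ge\varphi$.

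Let $X=X^{t,x}$ solve $dX_s=b(s,X_s)ds+\sigma(s,X_s)dB_s$ with $X_t=x$. A \emph{solution of the constrained BSDE} is a triple $(U,V,A)$ such that
\begin{equation}\label{cbsde}
U_s=g(X_T)+\int_s^Tf(\tau,X_\tau,U_\tau,V_\tau)d\tau-\int_s^TV_\tau\cdot dB_\tau+A_T-A_s,\qquad s\in[t,T],
\end{equation}
and $V\in\sigma(\cdot,X)^\top\Cc$, $ds\otimes d\P$-a.e. Here $U$ and $A$ are c\`adl\`ag and adapted, $V$ is predictable, $A$ is nondecreasing with $A_t=0$, and $\sup|U|^2+\int|V|^2+A_T^2$ is integrable. By \cite[Theorem 4.2]{Peng99}, there is a solution $(Y^{t,x},Z^{t,x},K^{t,x})$ whose first component is minimal. We set $v(t,x)=Y^{t,x}_t$.

The next statement is taken from \cite[Section 2]{KLW}, where it is derived from \cite{BEM18} and \cite{Peng99}.

\begin{Proposition}\label{prop-known}
(i) We have $|v|\le C$ and $Y^{t,x}_s=v(s,X^{t,x}_s)$. On $[0,T)\times\R^d$ the function $v$ is uniformly continuous, $v(t,\cdot)\in\Dc$, and $v(T^-,\cdot)=F[g]$.

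\noindent(ii) For an integer $\lambda\ge1$, let $(Y^\lambda,Z^\lambda)$ solve the standard BSDE on $[t,T]$ with terminal value $g(X_T)$ and driver
\[
f(s,X_s,y,z)+\lambda\dist\big((\sigma(s,X_s)^\top)^{-1}z,\Cc\big).
\]
Then $Y^\lambda_t\uparrow v(t,x)$ as $\lambda\to\infty$.
\end{Proposition}

\subsection{The discretely constrained BSDE}

For a bounded Lipschitz function $\varphi$ and $t\le s$, let $S_{t,s}\varphi(x)$ be the initial value of the standard BSDE on $[t,s]$ with driver $f$ and terminal value $\varphi(X^{t,x}_s)$. By the comparison theorem \cite{EKPQ97}, the operator $S_{t,s}$ is monotone and
\begin{equation}\label{S-stab}
\|S_{t,s}\varphi-S_{t,s}\varphi'\|_\infty\le e^{L(s-t)}\|\varphi-\varphi'\|_\infty,\qquad 1+\|S_{t,s}\varphi\|_\infty\le e^{L(s-t)}(1+\|\varphi\|_\infty).
\end{equation}

Let $\Rc=\{0=r_0<\dots<r_n=T\}$ be a grid. We write $I_k=[r_k,r_{k+1})$, $h_k=r_{k+1}-r_k$ and $h=\max_kh_k$. The scheme of \cite{KLW} is
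\[
\varphi_n=F[g],\qquad \tilde v^\Rc(t,\cdot)=S_{t,r_{k+1}}\varphi_{k+1}\ \text{ for }t\in I_k,\qquad \varphi_k=F[\tilde v^\Rc(r_k,\cdot)].
\]
The function $v^\Rc$ equals $\varphi_k$ at $t=r_k$ and $\tilde v^\Rc$ off the grid. In the proofs we write $u$ for $\tilde v^\Rc$. The process $\tilde Y^\Rc_s=\tilde v^\Rc(s,X_s)$ satisfies on $[t,T)$
\[
d\tilde Y^\Rc_s=-f(s,X_s,\tilde Y^\Rc_s,Z^\Rc_s)ds+Z^\Rc_s\cdot dB_s-dK^\Rc_s,\qquad \tilde Y^\Rc_{T^-}=F[g](X_T),
\]
where $K^\Rc$ is nondecreasing and moves only at the dates of the grid.

Comparison and Proposition \ref{prop-known} (i) give $v(t,\cdot)\ge S_{t,s}v(s,\cdot)$ for $t<s<T$, and $v(t,\cdot)\ge S_{t,T}F[g]$. Since $F[v(t,\cdot)]=v(t,\cdot)$, a backward induction yields, as in \cite{KLW},
\begin{equation}\label{order}
\tilde v^\Rc\le v^\Rc\le v\qquad\text{on }[0,T)\times\R^d.
\end{equation}
The errors of both approximations are therefore bounded by
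\[
\Err(\Rc):=\sup_{[0,T)\times\R^d}(v-\tilde v^\Rc).
\]

\section{Exact rate when the origin is an interior point}\label{sec3}

\subsection{The upper bound}

For $r\ge0$ we define the modulus of smoothness of the support function, and the associated rate function, by
\[
\rho_\Cc(r)=\max_{|e|=1,\ |y|\le r}\Big\{\frac{\delta(e+y)+\delta(e-y)}2-\delta(e)\Big\},\qquad \omega(r)=r^2+\rho_\Cc(r).
\]
The function $\rho_\Cc$ is nondecreasing and $0\le\rho_\Cc(r)\le Mr$. By homogeneity,
\begin{equation}\label{homog}
\delta(z+y)+\delta(z-y)-2\delta(z)\le2|z|\,\rho_\Cc(|y|/|z|),\qquad z\ne0.
\end{equation}

\begin{Theorem}\label{thm-up}
Suppose that $0$ is an interior point of $\Cc$. Then, for every grid $\Rc$,
\[
\Err(\Rc)\le C\,\omega(\sqrt h)=C\big(h+\rho_\Cc(\sqrt h)\big).
\]
\end{Theorem}

The proof uses two lemmata, which are valid for every $\Cc$. The first is a classical property of moduli of smoothness of norms \cite[Section 1.e]{LT79}. We prove it because $\delta$ need not be a norm.

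\begin{Lemma}\label{lem-doubling}
We have $\omega(\gamma r)\le C\gamma^2\omega(r)$ for all $\gamma\ge1$ and $r>0$.
\end{Lemma}

\begin{proof}
If $\gamma r\ge1/3$, then $\rho_\Cc(\gamma r)\le3M\gamma^2r^2$. Otherwise let $N=\lceil2\gamma\rceil\le3\gamma$, so that $Nr\le1$. Denote the left side of \eqref{homog} by $\Delta_y(z)$. For $|e|=1$ and $|y|\le r/2$,
\[
\Delta_{Ny}(e)=\sum_{|j|<N}(N-|j|)\Delta_y(e+jy)\le3N^2\rho_\Cc(r),
\]
because $1/2\le|e+jy|\le3/2$. Hence $\rho_\Cc(\gamma r)\le\rho_\Cc(Nr/2)\le\frac32N^2\rho_\Cc(r)$.
\end{proof}

\begin{Lemma}\label{lem-step}
There is a constant $C$ with the following property. Let $\varphi\in\Dc$, $t<s$ and $\eta=C\omega(\sqrt{s-t})$. Then
\begin{equation}\label{step}
S_{t,s}\varphi(x+z)-S_{t,s}\varphi(x)\le\delta(z)+\eta|z|,\qquad x,z\in\R^d,
\end{equation}
and the gains process of the BSDE defining $S_{t,s}\varphi(x)$ belongs a.e.\ to $\sigma(\cdot,X)^\top(\Cc+\eta\bar B_1)$.
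\end{Lemma}

\begin{proof}
Let $z\ne0$, $\tau=s-t$ and $J=X^{t,x+z}-X^{t,x}$. We linearize the difference of the two BSDEs, with coefficients $\alpha$ in $y$ and $\beta$ in $z$ bounded by $L$. Let $\Q$ be the probability under which $B-\int_t^\cdot\beta$ is a Brownian motion. Then
\begin{align*}
S_{t,s}\varphi(x+z)-S_{t,s}\varphi(x)&\le\E^\Q\Big[e^{\int_t^s\alpha}\big(\varphi(X^{t,x+z}_s)-\varphi(X^{t,x}_s)\big)+C\int_t^s|J_r|dr\Big]\\
&\le\E^\Q[\delta(J_s)]+C\tau\sup_{r\in[t,s]}\E^\Q|J_r|.
\end{align*}
Under $\Q$, the drift and the diffusion coefficient of $J$ are bounded by $C|J|$. With $\xi=J_s-z$, Gronwall's Lemma gives
\[
\sup_r\E^\Q|J_r|^2\le C|z|^2,\qquad|\E^\Q\xi|\le C\tau|z|,\qquad\E^\Q|\xi|^2\le C\tau|z|^2.
\]
Choose $p\in\Cc$ with $p\cdot z=\delta(z)$. Then $\delta(z-\xi)\ge\delta(z)-p\cdot\xi$, so \eqref{homog} and Lemma \ref{lem-doubling} give
\[
\delta(z+\xi)\le\delta(z)+p\cdot\xi+C|z|\Big(1+\frac{|\xi|^2}{\tau|z|^2}\Big)\omega(\sqrt\tau).
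\]
Taking expectations and using $\tau\le\omega(\sqrt\tau)$, we obtain \eqref{step}.

This argument uses only the Lipschitz constants of $b,\sigma,f$ and the property $\varphi\in\Dc$. Both are preserved by mollification. For mollified data, $S_{r,s}\varphi$ is differentiable and the gains process at time $r$ is $(\sigma^\top DS_{r,s}\varphi)(X_r)$, see \cite[Corollary 4.1]{EKPQ97}. By \eqref{step}, $DS_{r,s}\varphi\in\Cc+\eta\bar B_1$. The forward and gains processes converge in $L^2(dr\otimes d\P)$ when the mollification is removed, which proves the last assertion.
\end{proof}

For every $\Cc$, Lemma \ref{lem-step} and \eqref{S-stab} show that $u$, its Lipschitz constant in $x$ and $Z^\Rc$ are bounded by $C$. The driver is then bounded along the solution, so $|u(t,\cdot)-\varphi_{k+1}|\le C\sqrt h$ for $t\in I_k$. As $F$ is nonexpansive and fixes $\varphi_{k+1}$, we get
\begin{equation}\label{apriori}
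|u|+|Du|+|Z^\Rc|\le C,\qquad\|u(t,\cdot)-\varphi_{k+1}\|_\infty+\|\varphi_k-\varphi_{k+1}\|_\infty\le C\sqrt h,\quad t\in I_k.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-up}]
Fix $(t,x)$ with $t<T$, and $\iota>0$ with $\iota\bar B_1\subset\Cc$. Let $\eta=C\omega(\sqrt h)$ be as in Lemma \ref{lem-step}, and $\gamma=(1+\eta/\iota)^{-1}$. By convexity $\gamma(\Cc+\eta\bar B_1)\subset\Cc$, so $V:=\gamma Z^\Rc$ satisfies the constraint. By \eqref{apriori}, there is $C_1\ge L$ such that, for all $y\ge0$,
\[
f(s,X_s,\gamma\tilde Y^\Rc_s+y,V_s)-\gamma f(s,X_s,\tilde Y^\Rc_s,Z^\Rc_s)\le C_1(1-\gamma)+Ly.
\]
Set $y(s)=C_1(1-\gamma)e^{(L+1)(T-s)}$, $U_s=\gamma\tilde Y^\Rc_s+y(s)$ for $s<T$, and $U_T=g(X_T)$. Then \eqref{cbsde} holds with
\[
dA_s=\gamma\,dK^\Rc_s+\big(\gamma f(s,X_s,\tilde Y^\Rc_s,Z^\Rc_s)-f(s,X_s,U_s,V_s)+(L+1)y(s)\big)ds\ge0
\]
on $[t,T)$, and with the final jump
\[
A_T-A_{T^-}=\gamma F[g](X_T)+C_1(1-\gamma)-g(X_T)\ge0 .
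\]
By minimality, $v(t,x)\le U_t\le u(t,x)+C(1-\gamma)$. Finally, $1-\gamma\le\eta/\iota$.
\end{proof}

\subsection{Optimality for every constraint set}

The constant in Theorem \ref{thm-up} is uniform over all data with a given $L$. We now show that no better estimate of this kind holds, whatever the set $\Cc$, even at the initial time.

\begin{Theorem}\label{thm-low}
There exist $L$, $c>0$ and $n_0$, depending only on $d$, $T$ and $\Cc$, with the following property. For the uniform grid $\Rc$ with $n\ge n_0$ steps, there are data satisfying \textbf{(H$b,\sigma$)} and \textbf{(H$f,g$)} with the constant $L$ such that
\[
v(0,0)-v^\Rc(0,0)\ge c\,\omega(\sqrt h).
\]
\end{Theorem}

\begin{proof}
Let $t_1=T-h$ and $t_2=T-h/2$, and let $P_\tau$ be the semigroup of $B$. We give two examples. In both, $b=0$, the driver depends only on $(t,x)$, and $\sigma=I$, $f=0$ on $[0,t_1)$. The terminal function is $g=(g_0\wedge4M)\vee(-4M)$, where $Dg_0\in\Cc$ and $|g_0|\le4M$ on $3\bar B_1$. Thus $g\in\Dc$, and $g=g_0$ on $3\bar B_1$.

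\medskip
\noindent\textit{Step 1. Reduction to the last time step.} Put $\eta_0=\|u(t_1,\cdot)-P_hg\|_\infty$. Since $P_hg\in\Dc$, we have $\varphi_{n-1}\le u(t_1,\cdot)+2\eta_0$. Since $P_\tau$ preserves $\Dc$, the facelifts before $t_1$ have no effect. With $X=X^{0,0}$, it follows that
\[
v^\Rc(0,0)=\E[\varphi_{n-1}(X_{t_1})]\le\E\Big[u(t_2,X_{t_2})+\int_0^{t_2}f(s,X_s)ds\Big]+2\eta_0.
\]
As $K^{0,0}$ is nondecreasing, $v(0,0)$ is at least the same expectation with $v$ in place of $u$. Hence
\begin{equation}\label{low1}
v(0,0)-v^\Rc(0,0)\ge\E[(v-u)(t_2,X_{t_2})]-2\eta_0.
\end{equation}
Moreover $v\ge u$ and $v(t_2,\cdot)\in\Dc$. For every unit vector $e$ we thus have
\begin{equation}\label{low2}
(v-u)(t_2,x)\ge\big(u(t_2,x+e)-u(t_2,x)-\delta(e)\big)^+.
\end{equation}
We will also use
\begin{equation}\label{low3}
\sin(e\cdot x+1)-\sin(e\cdot x)\ge2\cos(1)\sin(1/2)\ge1/2,\qquad|x|\le1/2.
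\end{equation}

\noindent\textit{Step 2. An error of order $h$.} Take a unit vector $e$ and $p\in\Cc$ with $p\cdot e=\delta(e)$. Let $\sigma=I$, $g_0(x)=p\cdot x$ and
\[
f(t,x)=\theta(t)\sin(e\cdot x),\qquad\theta(t)=\sin\big(2\pi(T-t)/h\big)\mathbf 1_{t\ge t_1}.
\]
For $t\in[t_1,T)$,
\[
u(t,x)=P_{T-t}g(x)+\sin(e\cdot x)\int_t^T\theta(s)\exp\Big(-\frac{s-t}2\Big)ds.
\]
Since $\int_{t_1}^T\theta=0$, we have $\eta_0\le Ch^2$. Furthermore $\int_{t_2}^T\theta=h/\pi$, and $P_{h/2}g(x)=p\cdot x+O(h^2)$ for $|x|\le3/2$. By \eqref{low2} and \eqref{low3}, $(v-u)(t_2,x)\ge h/(2\pi)-Ch^2$ for $|x|\le1/2$. For small $h$, \eqref{low1} gives an error of at least $ch$.

\medskip
\noindent\textit{Step 3. An error of order $\rho_\Cc(\sqrt h)$.} Let $h\le1$ and $r=\sqrt h/100$, and suppose $\rho_\Cc(r)>0$. Let $(e,y)$ attain the maximum defining $\rho_\Cc(r)$. Choose points of $\Cc$ attaining $\delta(e+y)$ and $\delta(e-y)$, and write them as $p+q$ and $p-q$. Put $\eta=\delta(e)-p\cdot e$. Then $\rho_\Cc(r)=q\cdot y-\eta$ and $(p\pm q)\cdot e\le\delta(e)$, so that
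\begin{equation}\label{low4}
|q\cdot e|\le\eta,\qquad A:=\sqrt h\,|q|\ge100\big(\eta+\rho_\Cc(r)\big)>0.
\end{equation}
Let $\xi=q/A$, so $|\xi|^2=1/h$. We take $f=0$ and
\[
g_0(x)=p\cdot x+A\cos(\xi\cdot x),\qquad\sigma(t,x)=\big(1+\tfrac12\theta(t)\sin(e\cdot x)\big)^{1/2}I,\qquad\theta=\mathbf 1_{[t_2,T]}-\mathbf 1_{[t_1,t_2)}.
\]
The gradient of $g_0$ lies in the segment $[p-q,p+q]\subset\Cc$.

Over a time interval of length at most $h$, freezing the space argument of $\sigma$ at the starting point changes the diffusion by $O(h)$ in $L^2$. Since $\int_{t_1}^T\theta=0$, this gives $\eta_0\le Ch$. It also gives, for $|x|\le3/2$,
\[
u(t_2,x)=p\cdot x+A\Psi(x)\cos(\xi\cdot x)+O(h),\qquad\Psi(x)=\exp\big(-\tfrac14-\tfrac18\sin(e\cdot x)\big).
\]
By \eqref{low3}, $\Psi(x)-\Psi(x+e)\ge\frac1{16}\exp(-\frac38)\ge\frac1{25}$ for $|x|\le1/2$. Also $\Psi\le1$ and $A|\xi\cdot e|\le\eta$. On the set $E=\{|x|\le1/2,\ \cos(\xi\cdot x)\le-1/2\}$, we deduce from \eqref{low2} and \eqref{low4} that
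\[
(v-u)(t_2,x)\ge\frac A{50}-2\eta-Ch\ge2\rho_\Cc(r)-Ch.
\]
The function $(v-u)(t_2,\cdot)$ is nonnegative and Lipschitz. At a cost $Ch$, we may replace $X_{t_2}$ in \eqref{low1} by $\bar X=B_{t_1}+\sigma(t_1,B_{t_1})(B_{t_2}-B_{t_1})$. Given $B_{t_1}$, the variable $\xi\cdot\bar X$ is Gaussian with variance in $[1/4,3/4]$, so $\cos(\xi\cdot\bar X)\le-1/2$ with conditional probability at least $c$. On $\{|B_{t_1}|\le1/4\}$, the conditional probability that $|\bar X|>1/2$ is at most $Ch$. Hence $\P(\bar X\in E)\ge c$ for small $h$, and the error is at least $c\rho_\Cc(r)-Ch$.

\medskip
The larger of the errors in Steps 2 and 3 is at least $c(h+\rho_\Cc(r))$; if $\rho_\Cc(r)=0$, Step 2 suffices. We conclude by Lemma \ref{lem-doubling}.
\end{proof}

\begin{Remark}
The dependence of the coefficients on time serves only to carry the error back to $t=0$. With $\theta\equiv1$ in both examples, the estimates at time $t_2$ remain valid. So $\sup(v-v^\Rc)\ge c\,\omega(\sqrt h)$ already occurs for smooth coefficients $\sigma$ and $f$ that do not depend on time.
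\end{Remark}

\begin{Corollary}
Suppose that $0$ is an interior point of $\Cc$. The exact worst-case order of the scheme is
\begin{enumerate}[(i)]
\item $1$ if $d=1$, or if $\delta$ is $C^2$ outside the origin, in particular for balls and ellipsoids;
\item $1/2$ if $\partial\Cc$ contains a nontrivial segment, in particular for polytopes with $d\ge2$;
\item $p/(2p-2)$ if $\Cc$ is the unit ball of $\ell^p$, with $2\le p<\infty$ and $d\ge2$.
\end{enumerate}
\end{Corollary}

\begin{proof}
In case (i), $\rho_\Cc(r)=O(r^2)$. In case (ii), let $[p-q,p+q]\subset\partial\Cc$ and let $e$ be an outer unit normal at $p$. The choice $y=rq/|q|$ gives $\rho_\Cc(r)\ge r|q|$. In case (iii), $\delta$ is the $\ell^{p'}$ norm with $p'=p/(p-1)\in(1,2]$, whose modulus of smoothness has order $r^{p'}$ \cite[Section 1.e]{LT79}.
\end{proof}

\section{Rate for a general constraint set}\label{sec4}

\subsection{Lower bounds and main estimate}

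The dilation used above is not available when $0\in\partial\Cc$, and Theorem \ref{thm-up} is then false for every such set.

\begin{Proposition}\label{prop-bd}
Suppose that $0\in\partial\Cc$, and take $b=0$, $\sigma=I$, $g=0$.
\begin{enumerate}[(i)]
\item There is a bounded Lipschitz driver $f=f(x)$ such that $v(0,0)-v^\Rc(0,0)\ge c\sqrt h$ for all uniform grids with $h\le1$.
\item Let $\Rc^i$ be the uniform grid with $2^i$ steps, and let $\eta_i>0$ tend to $0$. There is a driver $f=f(t,x)$ satisfying \textbf{(H$f,g$)} such that
$\limsup_{i}\eta_i^{-1}\big(v(0,0)-v^{\Rc^i}(0,0)\big)=\infty$.
\end{enumerate}
\end{Proposition}

\begin{proof}
There is a unit vector $e$ with $\delta(e)=0$. Since $\delta\ge0$, the facelift of a continuous periodic function of $e\cdot x$ is its maximum. Let $W=e\cdot B$. If $f(t,x)=f_0(t,e\cdot x)$ with $f_0$ periodic in its second variable, every $\varphi_k$ is therefore constant, and
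\[
v^\Rc(0,0)=\sum_k\max_{z\in\R}\int_{I_k}\E f_0(s,z+W_{s-r_k})ds.
\]

(i) Take $f_0(z)=-\dist(z,\mathbb Z)$. The choice $z=0$ gives $v^\Rc(0,0)\ge-T\sqrt h$ for every grid, so $v(0,0)\ge0$ by \eqref{order}. For $s\le1$, the density of $W_s$ modulo $1$ is at most $C/\sqrt s$. Hence $\E\dist(z+W_s,\mathbb Z)\ge c\sqrt s$ for all $z$, and $v^\Rc(0,0)\le-c\sqrt h$ on uniform grids.

(ii) Take $f_0(t,z)=\theta(t)\cos z$ with $\theta$ continuous. Then
\[
v^\Rc(0,0)=\sum_k\Big|\int_{I_k}\theta(s)\exp\Big(-\frac{s-r_k}2\Big)ds\Big|.
\]
Letting $h\to0$ gives $v(0,0)\ge\int_0^T|\theta|$. For $j\ge1$ choose $i_j\ge j$ with $\eta_{i_j}\le8^{-j}$. Set $\theta(0)=0$ and
\[
\theta(t)=2^{-j}\sin(2\pi2^{i_j}t/T)\quad\text{on }[2^{-j}T,2^{1-j}T].
\]
This interval is a union of steps $I_k$ of $\Rc^{i_j}$, on each of which $\theta$ has mean zero. The corresponding terms of the sum are at most $\frac h2\int_{I_k}|\theta|$, and the other terms are at most $\int_{I_k}|\theta|$. So the error on $\Rc^{i_j}$ is at least $(1-\frac h2)\frac2\pi4^{-j}T$.
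\end{proof}

Some regularity in time is thus necessary. For the rest of this section we add the condition used in \cite[Section 4.3]{KLW}.

\medskip
\noindent\textbf{(H$t$)} The maps $b$, $\sigma$ and $f$ are $\frac12$-H\"older in $t$ with constant $L$, uniformly in their other variables.

\begin{Theorem}\label{thm-gen}
Assume \textbf{(H$t$)}. For every compact convex set $\Cc\ni0$ and every grid $\Rc$,
\[
\Err(\Rc)\le C\sqrt h\,\big(1+|\log h|\big).
\]
\end{Theorem}

To prove this theorem, we first build a smooth approximate supersolution whose gradient lies in $\Cc$ at all times.

\subsection{Regularization of the scheme}

Let $a=\sigma\sigma^\top$, write $a:N=\mathrm{Tr}(aN)$, and set
\[
G(t,x,y,p)=b(t,x)\cdot p+f(t,x,y,\sigma(t,x)^\top p),\qquad\Hc_t[\varphi]=\tfrac12a(t,\cdot):D^2\varphi+G(t,\cdot,\varphi,D\varphi).
\]
We have $a\ge cI$. For bounded $p$, the functions $a$ and $G$ are $\frac12$-H\"older in $t$ and Lipschitz in their other variables. By the classical regularity theory of uniformly parabolic semilinear equations \cite[Chapter V]{LSU68}, $u$ is a $C^{1,2}$ solution of $\partial_tu+\Hc_t[u]=0$ on each open strip $(r_k,r_{k+1})\times\R^d$. No quantitative bound from that theory is used.

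Fix $\eps\in[\sqrt h,1/3]$. Constants do not depend on $\eps$. Convolutions act on the space variable, and $\vartheta_\eps=\eps^{-d}\vartheta(\cdot/\eps)$ for any kernel $\vartheta$. We use four fixed kernels:
\begin{itemize}
\item a probability density $\zeta$ which is the square of a smooth function supported in $\bar B_1$;
\item a Schwartz probability density $\psi$ whose Fourier transform has compact support;
\item a Schwartz function $\chi$ whose Fourier transform equals $1$ on that support, so that $\chi*\psi=\psi$;
\item the weight $\kappa(y)=(1+|y|)^{-d-3}$.
\end{itemize}
For a bounded Lipschitz function $\varphi$, let
\[
\hat\varphi=-\eps\log\big(\zeta_\eps*e^{-\varphi/\eps}\big).
\]
This transform is monotone and $|\hat\varphi-\varphi|\le\eps\|D\varphi\|_\infty$. The gradient $D\hat\varphi(x)$ is an average of values of $D\varphi$, so the transform preserves Lipschitz constants and the class $\Dc$. We write $\hat u(t,\cdot)$ for the transform of $u(t,\cdot)$.

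\begin{Lemma}\label{lem-soft}
There is a constant $C_0$ such that $\dd:=C_0\eps-\partial_t\hat u-\Hc_t[\hat u]$ satisfies, on each open strip,
\[
c\,\eps|D^2\hat u|^2\le\dd\le C/\eps.
\]
\end{Lemma}

\begin{proof}
Fix $(t,x)$. Let $\langle\cdot\rangle$ denote integration against the probability density
$\pi(z)=e^{(\hat u(t,x)-u(t,z))/\eps}\zeta_\eps(x-z)$.
Let $\Sigma$ be the covariance matrix of $Du(t,\cdot)$ under $\pi$, and $V=\mathrm{Tr}\,\Sigma\le C$. Differentiation gives
\[
\partial_t\hat u=\langle\partial_tu\rangle,\qquad D\hat u=\langle Du\rangle,\qquad D^2\hat u=\langle D^2u\rangle-\eps^{-1}\Sigma.
\]
Since $u$ is Lipschitz in space and $\zeta$ is a square, $\int|D\pi|^2/\pi\le C\eps^{-2}$. For a Lipschitz matrix field $N$, integration by parts and the Cauchy--Schwarz inequality yield
\[
|\langle N:D^2u\rangle|=\Big|\int\mathrm{div}(\pi N)\cdot(Du-\langle Du\rangle)dz\Big|\le C\Big(\|DN\|_\infty+\eps^{-1}\sup_{|z-x|\le\eps}|N(z)|\Big)\sqrt V.
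\]
Constant fields give $|D^2\hat u|\le C\eps^{-1}\sqrt V$. The field $N=a(t,\cdot)-a(t,x)$ gives
\[
\langle a:D^2u\rangle=a(t,x):\langle D^2u\rangle+O(\sqrt V).
\]
Finally, $\langle G(t,\cdot,u,Du)\rangle=G(t,x,\hat u,D\hat u)+O(\eps+\sqrt V)$. Averaging the equation of $u$, we obtain
\[
\partial_t\hat u+\Hc_t[\hat u]=-\frac1{2\eps}\,a(t,x):\Sigma+O(\eps+\sqrt V).
\]
As $a:\Sigma\ge cV$, Young's inequality gives $cV/\eps\le\dd\le C/\eps$ for a suitable $C_0$.
\end{proof}

In particular $D^2\hat u$ and $\partial_t\hat u$ are bounded on each strip. For $t\in I_k$, we write $\av_s$ for the mean over $s\in I_k$, and we set
\[
m(t,\cdot)=\frac{\hat\varphi_k-\hat u(r_k,\cdot)}{h_k}+\av_s\dd(s,\cdot),\qquad\mu=\eps+\kappa_\eps*m.
\]
Both terms in $m$ are nonnegative. Since $\hat u(r_{k+1}^-,\cdot)=\hat\varphi_{k+1}$,
\begin{equation}\label{incr}
\frac{\hat\varphi_{k+1}-\hat\varphi_k}{h_k}+\av_s\Hc_s[\hat u(s,\cdot)]=C_0\eps-m(t,\cdot).
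\end{equation}
Let $w$ be the function which is affine in time on each $[r_k,r_{k+1}]$ and satisfies $w(r_k,\cdot)=\psi_\eps*\hat\varphi_k$ for $k=0,\dots,n$. It is smooth in space, with bounded derivatives. By construction and \eqref{apriori},
\begin{equation}\label{w-basic}
w(t,\cdot)\in\Dc,\qquad w=\chi_\eps*w,\qquad|w-u|\le C\eps,\qquad w(T,\cdot)\ge g-C\eps.
\end{equation}
We also define $U=\psi_\eps*\hat u$ and
\[
R=\partial_tw+\Hc_t[w]+\psi_\eps*m,\qquad\Theta(t,x)=\av_s|D^2U(s,x)-D^2w(t,x)|.
\]

\begin{Lemma}\label{lem-cons}
The following pointwise estimates hold for $t\notin\Rc$:
\begin{align}
|D^2w|&\le C\sqrt{\mu/\eps},\label{c1}\\
|R|&\le C\big(\sqrt{\eps\mu}+h\eps^{-2}\mu+\Theta\big),\label{c2}\\
\Theta&\le Ch\big(\eps^{-2}\mu+|D^4w|+\eps^{-2}\kappa_\eps*\Theta\big).\label{c3}
\end{align}
\end{Lemma}

\begin{proof}
Let $\Xi(s,\cdot)=1+\kappa_\eps*|D^2\hat u(s,\cdot)|$. Every Schwartz function is bounded by a multiple of $\kappa$. Together with Lemma \ref{lem-soft} and the Cauchy--Schwarz inequality, this gives
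\begin{equation}\label{Xi}
\av_s\Xi\le C\sqrt{\mu/\eps}\le C\mu/\eps,\qquad|D^{j+2}U|\le C\eps^{-j}\,\Xi,\quad j=0,1,2.
\end{equation}
Let $\vartheta$ be $\psi$ or one of its derivatives of order at most two. By the Lipschitz continuity of $a$ and $G$, and Lemma \ref{lem-poinc} applied to $D\hat u$, we have at each time $s$
\begin{equation}\label{comm}
\Big|\vartheta_\eps*\Hc_s[\hat u]-\tfrac12a:(\vartheta_\eps*D^2\hat u)-G(s,\cdot,U,DU)\int\vartheta\Big|\le C\eps\,\Xi.
\end{equation}

Let $s,t\in I_k$ and $j\in\{1,2\}$. The function $w(t,\cdot)$ is a convex combination of $\psi_\eps*\hat\varphi_k$ and $U(r_{k+1}^-,\cdot)$. Hence
\[
|D^jU(s,\cdot)-D^jw(t,\cdot)|\le\big|D^j\psi_\eps*(\hat\varphi_k-\hat u(r_k,\cdot))\big|+\int_{I_k}|D^j\partial_\tau U(\tau,\cdot)|d\tau.
\]
Here $D^j\partial_\tau U=-\eps^{-j}(D^j\psi)_\eps*(\dd+\Hc_\tau[\hat u])$. We apply \eqref{comm} with $\int D^j\psi=0$, then \eqref{Xi} and the definition of $m$, and get
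\begin{equation}\label{Uw}
|D^jU(s,\cdot)-D^jw(t,\cdot)|\le Ch\big(\eps^{-j}\mu+\av_\tau|D^{j+2}U(\tau,\cdot)|\big).
\end{equation}
The difference $U(\tau,\cdot)-w(t,\cdot)$ is unchanged by convolution with $\chi_\eps$. Therefore
\[
\av_\tau|D^4U|\le|D^4w|+C\eps^{-2}\kappa_\eps*\Theta,
\]
and \eqref{Uw} with $j=2$ gives \eqref{c3}.

From \eqref{Uw}, \eqref{Xi} and $h\le\eps^2$, we also get $|D^2w|\le\Theta+\av_s|D^2U|\le C(\mu+\sqrt{\mu/\eps})$. On the other hand, $|D^2w|\le C/\eps$ by \eqref{w-basic}. Since $\min(\mu,1/\eps)\le\sqrt{\mu/\eps}$, this proves \eqref{c1}.

Finally, \eqref{incr} gives $R=C_0\eps+\av_s\big(\Hc_t[w(t,\cdot)]-\psi_\eps*\Hc_s[\hat u(s,\cdot)]\big)$. By \eqref{comm} with $\vartheta=\psi$ and by \textbf{(H$t$)},
\[
|R|\le C(\eps+\sqrt h)\av_s\Xi+C\sum_{j=0}^2\av_s|D^jU(s,\cdot)-D^jw(t,\cdot)|.
\]
The first term is at most $C\sqrt{\eps\mu}$. In the sum, the term $j=0$ is at most $C\eps\le C\sqrt{\eps\mu}$ by \eqref{apriori}. The term $j=1$ is at most $Ch\eps^{-2}\mu$ by \eqref{Uw} and \eqref{Xi}. The term $j=2$ is $\Theta$. This proves \eqref{c2}.
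\end{proof}

\subsection{Estimates under the dual measure}

\begin{proof}[Proof of Theorem \ref{thm-gen}]
We take $\eps=A_0\sqrt h\log(1/h)$, where $A_0\ge1$ is a large constant fixed at the end. The constants $C$ below do not depend on $A_0$. Since $u$ and $v$ are bounded, we may assume $h\le1/3$ and $\eps\le1/3$. Then $\ell:=\log(1/\eps)$ satisfies
\begin{equation}\label{small}
\ell\ge1,\qquad h\ell^2\eps^{-2}\le A_0^{-2}.
\end{equation}
Fix $(t_0,x_0)\in[0,T)\times\R^d$ and $\lambda\ge1$. Let $X=X^{t_0,x_0}$, and let $(Y^\lambda,Z^\lambda)$ be the penalized solution. By Proposition \ref{prop-known} (ii), it is enough to prove
\[
\Delta:=Y^\lambda_{t_0}-u(t_0,x_0)\le C\eps
\]
with $C$ independent of $\lambda$, $t_0$ and $x_0$. We may assume $\Delta\ge0$. All time integrals below are over $[t_0,T]$ unless stated otherwise.

\medskip
\noindent\textit{Step 1. The dual measure.} For a function $\Phi(t,x)$ and $y\in\R^d$, write $\Phi^y_t=\Phi(t,X_t+y)$. The coefficients $b_t,\sigma_t,a_t$ are evaluated at $(t,X_t)$. Let $P_t=(\sigma_t^\top)^{-1}Z^\lambda_t$. Since $\lambda\dist(p,\Cc)=\max_{|\nu|\le\lambda}\{\nu\cdot p-\delta(\nu)\}$, there is a bounded predictable process $\nu$ with
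\[
\lambda\dist(P_t,\Cc)=\nu_t\cdot P_t-\delta(\nu_t).
\]
Put $\bar f_t=f(t,X_t,w^0_t,\sigma_t^\top Dw^0_t)$. There are predictable processes $\alpha,\beta$, bounded by $L$, such that
\[
f(t,X_t,Y^\lambda_t,Z^\lambda_t)=\bar f_t+\alpha_t(Y^\lambda_t-w^0_t)+\beta_t\cdot(Z^\lambda_t-\sigma_t^\top Dw^0_t).
\]
Let $\Q$ be the probability under which $B-\int_{t_0}^\cdot(\beta+\sigma^{-1}\nu)dt$ is a Brownian motion. Under $\Q$, the drift of $Y^\lambda$ is
\begin{equation}\label{driftY}
-\bar f_t-\alpha_t(Y^\lambda_t-w^0_t)+\sigma_t\beta_t\cdot Dw^0_t+\delta(\nu_t),
\end{equation}
and for regular $\Phi$ the drift of $\Phi^y$ is
\[
\Ac_t\Phi(y):=\big(\partial_t\Phi+\tfrac12a_t:D^2\Phi+(b_t+\sigma_t\beta_t+\nu_t)\cdot D\Phi\big)(t,X_t+y).
\]

We measure bounded functions with the seminorm
\[
\|\Phi\|_*=\sup_{y\in\R^d}\frac1{\varpi(y)}\,\E^\Q\int|\Phi^y_t|\,dt,\qquad\varpi(y)=1+\frac{|y|^2}{\eps^2}.
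\]
Since $\varpi(y-z)\le2\varpi(y)\varpi(z)$, we have $\|\kappa_\eps*\Phi\|_*\le C\|\Phi\|_*$. Define the finite quantities
\begin{equation}\label{defE}
\Lambda=\eps+\|\psi_\eps*m\|_*,\qquad\sE=\sqrt{\eps\Lambda}+h\eps^{-2}\Lambda+h\|D^4w\|_*\ \ge\ \eps.
\end{equation}
From $\kappa(y-z)\ge\kappa(y)\kappa(z)$ we get $\kappa\le C\kappa*\psi$. As $m\ge0$, it follows that $\|\mu\|_*\le C\Lambda$, and then $\|\sqrt{\eps\mu}\|_*\le C\sqrt{\eps\Lambda}$. We take seminorms in \eqref{c3}. For $A_0$ large, \eqref{small} allows us to absorb the last term, so $\|\Theta\|_*\le C\sE$. Then \eqref{c2} gives
\begin{equation}\label{Rnorm}
\|R\|_*\le C\sE.
\end{equation}

\noindent\textit{Step 2. Comparison with all translates of $w$.} Let $\xi^y=w^y-Y^\lambda$. By \eqref{driftY}, its drift under $\Q$ is $-\alpha\xi^y-q^y+e^y$, where
\begin{align*}
q^y&=(\psi_\eps*m)^y+\delta(\nu)-\nu\cdot Dw^y,\\
e^y&=\partial_tw^y+\tfrac12a:D^2w^y+b\cdot Dw^y+\bar f+(\psi_\eps*m)^y+\alpha(w^y-w^0)+\sigma\beta\cdot(Dw^y-Dw^0).
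\end{align*}
Since $Dw\in\Cc$, we have $q^y\ge(\psi_\eps*m)^y\ge0$. The process $e^y$ does not contain $\nu$, and by the definition of $R$,
\[
|e^y|\le|R^y|+C|y|\Big(1+|D^2w^y|+\int_0^1|D^2w^{\theta y}|\,d\theta\Big).
\]
For $\theta\in[0,1]$, estimate \eqref{c1} gives $\E^\Q\int|D^2w^{\theta y}|dt\le C\sqrt{\varpi(y)\Lambda/\eps}$. Using $|y|\le\eps\sqrt{\varpi(y)}$ and \eqref{Rnorm}, we obtain
\begin{equation}\label{ey}
\E^\Q\int|e^y_t|dt\le C\varpi(y)\sE.
\end{equation}
Let $\Gamma_t=\exp\int_{t_0}^t\alpha_sds$, which lies between $e^{-LT}$ and $e^{LT}$. The density of $\Q$ has all moments, so the stochastic integral in It\^o's formula for $\Gamma\xi^y$ is a $\Q$-martingale, and
\[
\E^\Q\int\Gamma_tq^y_tdt=\xi^y_{t_0}-\E^\Q[\Gamma_T\xi^y_T]+\E^\Q\int\Gamma_te^y_tdt.
\]
By \eqref{w-basic}, $\xi^y_{t_0}\le-\Delta+C(\eps+|y|)$ and $\xi^y_T\ge-C(\eps+|y|)$. Since $\Delta\ge0$ and $\eps+|y|\le2\varpi(y)\sE$, this yields
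\begin{equation}\label{qy}
\Delta+\E^\Q\int q^y_tdt\le C\varpi(y)\sE,\qquad\text{and hence}\qquad\Delta+\Lambda\le C\sE.
\end{equation}
Finally, $w^y-w^0=\xi^y-\xi^0$ has drift $-\alpha(w^y-w^0)-q^y+q^0+e^y-e^0$. By \eqref{ey} and \eqref{qy},
\begin{equation}\label{drift}
\E^\Q\int|\Ac_tw(y)-\Ac_tw(0)|\,dt\le C\varpi(y)\sE,\qquad y\in\R^d.
\end{equation}

\noindent\textit{Step 3. We have $\|D^4w\|_*\le C\ell^2\eps^{-2}\sE$.} For $r\in[\eps,1]$, let $\chi^{(r)}$ be the convolution of $\chi_\eps$ with the centered Gaussian law of covariance $(r^2-\eps^2)I$. Set $w_r=\chi^{(r)}*w$. Then $w_\eps=w$ and $\partial_rw_r=r\,\mathrm{Tr}(D^2w_r)$. Putting the derivatives on $\chi_\eps$ if $r\le2\eps$, and on the Gaussian density otherwise, we see that
\begin{equation}\label{kern}
\int|D^j\chi^{(r)}(z)|(r^2+|z|^2)dz\le Cr^{2-j},\qquad0\le j\le7.
\end{equation}
As $Dw$ is bounded, $|D^jw_r|\le Cr^{1-j}$ for $1\le j\le7$. Integrating $\partial_rD^jw_r$ up to $r=1$ gives
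\begin{equation}\label{scales}
\|D^jw_r\|_*\le C+C\int_r^1s\,\|D^{j+2}w_s\|_*\,ds,\qquad j=4,5.
\end{equation}

Let $j\in\{5,6\}$, let $\partial^j$ be a partial derivative of order $j$ in space, and consider the process $N=(\partial^jw_r)^y$. For fixed time and sample path, $\Ac_t$ has constant coefficients in $y$, so it commutes with convolutions. Since $\int\partial^j\chi^{(r)}=0$, the drift of $N$ under $\Q$ is
\[
\int\partial^j\chi^{(r)}(z)\big(\Ac_tw(y-z)-\Ac_tw(0)\big)dz.
\]
By \eqref{drift} and \eqref{kern}, its norm in $L^1(dt\otimes d\Q)$ is at most $C\varpi(y)r^{2-j}\eps^{-2}\sE$. We also have $|N|\le Cr^{1-j}\le Cr^{2-j}\eps^{-2}\sE$, because $r\ge\eps$ and $\sE\ge\eps$. The diffusion coefficient of $N$ has norm at least $c|(D\partial^jw_r)^y|$, because $\sigma^{-1}$ is bounded.

We apply Lemma \ref{lem-ito} with $\bar N=Cr^{1-j}$ and $\eta=r^{4-j}$, so that $\log(1+\bar N/\eta)\le C\ell$. After dividing by $\varpi(y)^2$, taking the supremum in $y$ and summing over the partial derivatives, we get
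\[
\|D^{j+1}w_r\|_*^2\le C\ell\eps^{-2}\sE\;r^{2-j}\big(r^{4-j}+\|D^jw_r\|_*\big).
\]
Set $H=\ell\eps^{-2}\sE\ge1$ and $\Upsilon_j=1+\sup_{\eps\le r\le1}r^{j-4}\|D^jw_r\|_*<\infty$. Multiplying the last inequality by $r^{2j-6}$, we obtain
\[
\Upsilon_6^2\le CH\Upsilon_5,\qquad\Upsilon_7^2\le CH\Upsilon_6.
\]
On the other hand, \eqref{scales} with $j=5$ gives $r\|D^5w_r\|_*\le C+C\Upsilon_7\,r\int_r^1s^{-2}ds$. Therefore
\[
\Upsilon_5\le C\Upsilon_7\le CH^{3/4}\Upsilon_5^{1/4}.
\]
It follows that $\Upsilon_5\le CH$, and then $\Upsilon_6\le CH$. Now \eqref{scales} with $j=4$ and $r=\eps$ yields
\[
\|D^4w\|_*\le C+C\Upsilon_6\int_\eps^1\frac{ds}s\le C\ell H.
\]

\noindent\textit{Step 4. Conclusion.} We insert \eqref{qy} and Step 3 in the definition \eqref{defE}. By \eqref{small},
\[
\sE\le C\sqrt{\eps\sE}+Ch\ell^2\eps^{-2}\sE\le C\sqrt{\eps\sE}+CA_0^{-2}\sE.
\]
We fix $A_0$ so large that the last term is at most $\sE/2$. Then $\sE\le C\eps$, and $\Delta\le C\eps$ by \eqref{qy}.
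\end{proof}

\section{Consequences for the approximation of the BSDE}\label{sec5}

In the two statements below, $\Err(\Rc)$ is bounded by Theorem \ref{thm-up} or by Theorem \ref{thm-gen}. The first one quantifies the convergence of the processes obtained in \cite[Section 3.2]{KLW}.

\begin{Corollary}
For every $(t,x)\in[0,T)\times\R^d$ and every grid,
\[
\sup_{s\in[t,T)}|Y^{t,x}_s-\tilde Y^\Rc_s|\le\Err(\Rc)\quad\text{a.s.},\qquad\E\int_t^T|Z^{t,x}_s-Z^\Rc_s|^2ds\le C\,\Err(\Rc).
\]
\end{Corollary}

\begin{proof}
By \eqref{order}, the process $D_s=(v-u)(s,X_s)$ takes its values in $[0,\Err(\Rc)]$. We apply It\^o's formula to $D^2$ on $[t,T)$. The squared jumps and $\int D_-dK^\Rc$ are nonnegative, so
\[
\E\int_t^T|Z^{t,x}-Z^\Rc|^2ds\le\Err(\Rc)^2+2L\,\E\int_t^TD\,(D+|Z^{t,x}-Z^\Rc|)ds+2\,\Err(\Rc)\,\E[K^{t,x}_T].
\]
Since $Y^{t,x}$ and $Z^{t,x}$ are bounded, \eqref{cbsde} gives $\E[K^{t,x}_T]\le C$. We conclude by Young's inequality and $\Err(\Rc)\le C$.
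\end{proof}

In practice each step of the scheme is computed approximately, for instance by the truncated neural networks of \cite{KLW}. The last result gives a tolerance per step under which the mesh and the other errors can be sent to zero together, rather than one after the other.

\begin{Corollary}
Let $\Vc_0,\dots,\Vc_n$ be bounded Lipschitz functions. Put $\eta_n=\|\Vc_n-F[g]\|_\infty$ and $\eta_k=\|\Vc_k-F[S_{r_k,r_{k+1}}\Vc_{k+1}]\|_\infty$ for $k<n$. Then
\[
\max_{k<n}\|v(r_k,\cdot)-\Vc_k\|_\infty\le\Err(\Rc)+e^{LT}\sum_{k=0}^n\eta_k.
\]
\end{Corollary}

\begin{proof}
Since $F$ is nonexpansive, \eqref{S-stab} gives $\|\Vc_k-\varphi_k\|_\infty\le\eta_k+e^{Lh_k}\|\Vc_{k+1}-\varphi_{k+1}\|_\infty$. We iterate this inequality and use \eqref{order}.
\end{proof}

\appendix
\section{Two auxiliary inequalities}

The first is a weighted Poincar\'e inequality for the kernels of Section \ref{sec4}.

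\begin{Lemma}\label{lem-poinc}
Let $\vartheta$ be a Schwartz function. For every bounded $C^1$ map $\Phi$ on $\R^d$,
\[
\int|\vartheta_\eps(y)|\,|\Phi(x-y)-\psi_\eps*\Phi(x)|\,dy\le C_\vartheta\,\eps\,(\kappa_\eps*|D\Phi|)(x).
\]
\end{Lemma}

\begin{proof}
By scaling we take $\eps=1$. With $z=\theta y+(1-\theta)y'$, the left side is at most
\[
\int_0^1\!\!\iint|\vartheta(y)|\,\psi(y')\,|y-y'|\,|D\Phi(x-z)|\,dy\,dy'\,d\theta.
\]
Since $\kappa(z)\ge\kappa(y)\kappa(y')$, rapid decay gives $|\vartheta(y)|\psi(y')|y-y'|\le C_\vartheta\kappa(z)\kappa(y)\kappa(y')$. For $\theta\ge1/2$, we bound $\kappa(y)$ by $1$ and change variables from $y$ to $z$, with Jacobian at most $2^d$. For $\theta<1/2$ we do the same with $y'$.
\end{proof}

The second bounds the diffusion coefficient of an It\^o process by its size and its drift.

\begin{Lemma}\label{lem-ito}
Let $dN_t=A_tdt+\Sigma_t\cdot dW_t$ on $[t_0,T]$, where $W$ is a Brownian motion, $A$ is integrable, $\Sigma$ is bounded, and $|N|\le\bar N$ for a constant $\bar N$. For every $\eta>0$,
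\[
\Big(\E\int|\Sigma_t|dt\Big)^2\le2\log\Big(1+\frac{\bar N}\eta\Big)\Big(\bar N+\E\int|A_t|dt\Big)\,\E\int(\eta+|N_t|)dt.
\]
\end{Lemma}

\begin{proof}
Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(x)=(\eta+|x|)^{-1}$, and let $l=\log(1+\bar N/\eta)$. On $[-\bar N,\bar N]$ we have $|\Psi'|\le l$ and $0\le\Psi\le l\bar N$. It\^o's formula gives
\[
\E\int\frac{|\Sigma_t|^2}{\eta+|N_t|}dt\le2l\Big(\bar N+\E\int|A_t|dt\Big),
\]
and the result follows from the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
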